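# Non-polynomial worst-case complexity of exterior penalty methods with exact regularized Newton and tensor steps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies penalty methods for problems with linear inequality constraints. The inner solver is any trust-region or regularization method that uses a Taylor model of even order $p\ge2$, the Euclidean norm and exact steps. For every large $N$, a projection problem of encoding length polynomial in $N$ is constructed on which such a solver, started at a feasible point, needs more than $2^N$ iterations to halve the norm of the gradient. The penalty parameter can have any fixed value in $[2^{-N^3},2^{N^3}]$. The radii or regularization parameters are arbitrary, provided that the iterates stay in the initial level set. The same problems work for the quadratic penalty and for every exterior penalty function that has a convex $(p-1)$th derivative and satisfies a doubling condition at the origin. A variant with an infeasible starting point allows the penalty parameter to change at every iteration. The bound for a fixed penalty parameter is also proved for the exponential penalty and, when $p=2$, for the softplus penalty.

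**KEYWORDS** Penalty methods; worst-case complexity; lower bounds; trust-region methods; high-order methods

**AMS SUBJECT CLASSIFICATIONS** 90C30; 90C60; 49M15; 65Y20

## 1. Introduction

### 1.1. *Motivation and contributions*

There are two classical ways of replacing an inequality constrained problem by unconstrained ones [12]. Barrier methods keep the iterates inside the feasible set. Combined with Newton's method, they solve linear and convex quadratic programs in polynomial time [22,24]. Exterior penalty methods charge only the violated constraints, and they have no comparable guarantee.

Recent work gives some reason to hope for one. Grapiglia [14, Theorem 4.6] considered the quadratic penalty method for linear *equality* constraints, with an inner solver of order $p\ge2$. He bounded the cost of each subproblem independently of the constraint matrix and of the penalty parameter. In that setting, the ill-conditioning traditionally held against penalty methods is harmless.

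The argument does not apply to inequalities, because the Hessian of the quadratic penalty is then discontinuous. Several remedies suggest themselves: a smoother penalty function, a model of higher order, or a better rule for the parameters. This leads to the following question:

*Can these ingredients be chosen so that an exterior penalty method handles linear inequality constraints in a polynomial number of inner iterations?*

This paper gives a negative answer for inner solvers that exactly minimize a Taylor model of even order $p$, with a Euclidean trust region or regularization term. The penalty function $\psi$ is required to have a convex $(p-1)$th derivative and to satisfy a doubling condition (A1 and A2 below). This includes $\psi(s)=\max\{s,0\}^q$ for every real $q\ge p$.

The problems constructed have $\mathcal O(N^6)$ variables, $\mathcal O(N^9)$ constraints and coefficients of $\mathcal O(N^3)$ bits. For all large $N$, the following results are obtained:

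1. There is a projection problem, independent of $\psi$ and $p$, on which the inner solver needs more than $2^N$ iterations to reduce the gradient norm from $1$ to $1/2$, starting from a feasible point. This holds for each fixed penalty parameter in $[2^{-N^3},2^{N^3}]$ and for **every** choice of radii or regularization parameters that keeps the iterates in the initial level set (Theorem 4.4). For the quadratic penalty, all orders $p\ge2$ are covered (Corollary 4.5).

2. There is a consistent system of linear inequalities on which more than $2^N$ iterations are needed to halve the constraint violation, as long as the penalty term never exceeds its initial value. The objective is either zero, with arbitrary positive penalty parameters, or $\frac12\|x\|^2$, with arbitrary penalty parameters in $[1,\infty)$. They may change at every iteration (Theorem 4.6).

3. The lower bound in item 1 also holds, on a slightly different problem, for the exponential penalty and, when $p=2$, for the softplus penalty (Theorem 4.7).

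No updating rule is assumed. The parameters may be selected with full knowledge of the problem and of its solution, so no tuning can make these schemes polynomial.

### 1.2. *Related literature*

Upper complexity bounds for penalty and augmented Lagrangian methods can be found in [13–15,20]. For linear inequalities, bounds of $\mathcal O(\epsilon^{-3/2})$ are known for second-order methods that keep the constraints in the subproblem [6] or use a barrier [16]. Finite termination of Newton methods with line search on piecewise quadratic penalties is discussed in [4,21].

The oracle lower bounds in [5] apply to all methods, but use a dimension at least as large as the number of iterations. Oracle arguments cannot answer the question above, since cutting-plane methods solve convex problems with polynomially many evaluations. The present results are closer to lower bounds for specific classes of algorithms, such as the simplex method [18], Wolfe's method [10], the active-set method for convex maximization under all pivot rules [2], and barrier methods [1]. The last of these excludes strong polynomiality only. To the best of the author's knowledge, no superpolynomial bound in the encoding length has been published for the methods considered here.

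Three ingredients of the construction have earlier sources. Repeated folding of a path appears in the Klee–Minty cube [18] and in Nesterov's nonconvex Chebyshev–Rosenbrock function, analysed by Jarre [17]. The building block used here is the play (backlash) operator of hysteresis theory [19]. Redundant constraints were used in [11] to shape the central path, and here they shape the penalty term. The main additional task is to force every admissible sequence of steps to follow the folded path, although the function being minimized is convex.

### 1.3. *Contents*

Section 2 states the problem and the assumptions. Section 3 describes the inner solver and the hard instances. The lower bounds are proved in Section 4.

### 1.4. *Notation*

We write $s_+=\max\{s,0\}$, and $\|\cdot\|$ is the Euclidean norm. The first coordinate vector is $e_1$, and $\mathbf 1$ is the vector of ones. Given iterates $x_j$ and an affine function $s$, we put $s(j)=s(x_j)$. Step $j$ is the passage from $x_j$ to $x_{j+1}$. When $j$ is clear, $\Delta s=s(j+1)-s(j)$.

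## 2. Problem definition and auxiliary results

We consider problems of the form

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad r_i(x)\equiv a_i^Tx-b_i\le0,\quad i=1,\dots,m, \tag{1}$$

where $f$ is a convex quadratic function. Given $\sigma>0$, let

$$Q(x,\sigma)=f(x)+\sigma P(x),\qquad P(x)=\sum_{i=1}^m\psi(r_i(x)). \tag{2}$$

Fix an even integer $p\ge2$ and consider the following assumptions:

**A1.** The function $\psi:\mathbb R\to\mathbb R$ is $p-1$ times continuously differentiable, $\psi^{(p-1)}$ is convex, $\psi(s)=0$ for $s\le0$, and $\psi(s)>0$ for $s>0$.

**A2.** There exists $\kappa\ge1$ such that $\psi'(2s)\le\kappa\psi'(s)$ for all $s\in(0,1]$.

Both hold for $s_+^q$ with $q\ge p$. For $p=2$, they also hold for $\cosh(s_+)-1$ and $e^{s_+}-1-s_+$.

Put $g=\psi'$. The derivative of the $p$th order Taylor model of $\psi$ at $s$ is

$$g_s(\Delta)=\sum_{l=0}^{p-1}\frac{g^{(l)}(s)}{l!}\Delta^l .$$

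Here $g^{(p-1)}(s)$ denotes any subgradient of the convex function $g^{(p-2)}$ at $s$. The choice may vary with the constraint and the iteration.

**Lemma 2.1:** *If* A1 *holds, then:*

(a) *$g$ is convex, nondecreasing and positive on $(0,\infty)$. The polynomial $g_s$ has nonnegative coefficients, and it vanishes identically if $s<0$.*

(b) *$g_s(\Delta)\le g(s+\Delta)$ for all $s$ and $\Delta$.*

(c) *$g_s$ is nondecreasing.*

**Proof:** A convex function that vanishes on $(-\infty,0]$ is nonnegative and nondecreasing. Applying this to $\psi^{(p-1)}$ and integrating gives (a).

Let $R(\Delta)=g(s+\Delta)-g_s(\Delta)$. The subgradient inequality gives $R^{(p-2)}\ge0$, and the derivatives of $R$ of lower order vanish at zero. Since $p-2$ is even, $R\ge0$, which is (b).

Statement (c) is clear for $p=2$. For $p\ge4$, the same argument gives $R''\ge0$, so $R'(\Delta)\le0$ for $\Delta\le0$. Hence $g_s'(\Delta)\ge g'(s+\Delta)\ge0$ for such $\Delta$. For $\Delta\ge0$, use (a). ■

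In the construction, each inequality $s\le0$ will be written as $J+1$ graded inequalities

$$2^{l-J}(s-l)\le0,\qquad l=0,\dots,J. \tag{3}$$

Their total penalty is $\Psi(s)=\sum_{l=0}^J\psi(2^{l-J}(s-l))$. Let $G=\Psi'$, which is convex and nondecreasing. The derivative of the Taylor model of $\Psi$ at $s$ is

$$G_s(\Delta)=\sum_{l=0}^J2^{l-J}g_{2^{l-J}(s-l)}\big(2^{l-J}\Delta\big).$$

The next lemma shows that $G$ behaves like an exponential on $[1,J+1]$, whatever $\psi$ is.

**Lemma 2.2:** *Suppose that* A1 *and* A2 *hold. Let $\rho=J+1$ and $C=\max\{3\kappa,g(1)\}$. For every $s\le\rho$:*

(a) *$G_s(\Delta)\le G(s+\Delta)$ for all $\Delta$.*

(b) *$G_s(\Delta)\ge(1+\Delta/2)G(s)$ for all $\Delta\ge0$.*

(c) *If $s\ge1$ and $0\le\Delta\le1$, then $G(s+\Delta)\le(1+C\Delta)G(s)$ and $G_s(-\Delta)\ge(1-C\Delta)G(s)$.*

(d) *If $s<1$ and $|\Delta|\le2^J-1$, then $|G_s(\Delta)|\le C2^{-J}$.*

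**Proof:** Statement (a) follows from Lemma 2.1(b). Shifting the summation index gives

$$G(s+1)=2^{-J}g\big(2^{-J}(s+1)\big)+2\sum_{l=0}^{J-1}2^{l-J}g\big(2\cdot2^{l-J}(s-l)\big). \tag{4}$$

Hence $G(s+1)\ge2G(s)$ for $s\le J$. The linear coefficient of $G_s$ is a subgradient of $G$ at $s$. For $s\le\rho$, it is therefore at least $G(s)-G(s-1)\ge G(s)/2$. The other coefficients are nonnegative, so (b) holds.

Let $1\le s\le\rho$. Then $2^{l-J}(s-l)\le1$ for all $l$, and $s+1\le2s$. By (4) and A2, $G(s+1)\le3\kappa G(s)$. Convexity gives the first inequality in (c). The second follows from

$$G_s(-\Delta)\ge2G(s)-G_s(\Delta)\ge2G(s)-G(s+\Delta).$$

Finally, if $s<1$, only the term $l=0$ contributes to $G_s$. Thus $|G_s(\Delta)|\le2^{-J}g(2^{-J}(1+|\Delta|))$, which gives (d). ■

## 3. Algorithm and hard instances

### 3.1. *The inner solver*

Let us consider the following scheme.

---

**Algorithm 1.** Regularized Taylor scheme for (2)

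**Step 0.** Given $x_0\in\mathbb R^n$, set $j:=0$.

**Step 1.** Choose $\sigma_j>0$ and $\mu_j\ge0$, and let $d_j$ be the solution of least norm of

$$\nabla f(x_j+d)+\sigma_j\sum_{i=1}^m g_{r_i(x_j)}(a_i^Td)\,a_i+\mu_jd=0. \tag{5}$$

**Step 2.** Set $x_{j+1}=x_j+d_j$, $j:=j+1$, and go to Step 1.

---

**Remark 3.1:** The first two terms in (5) form the gradient of the $p$th order Taylor model of $Q(\cdot,\sigma_j)$. This model is convex by Lemma 2.1(c). Thus the solution is unique if $\mu_j>0$ or $f$ is strongly convex.

A minimizer of the model over a Euclidean ball satisfies (5) for some $\mu_j\ge0$. So does a minimizer of the model plus a positive multiple of $\|d\|^r$, with $r\ge2$. Algorithm 1 therefore contains the successful iterations of the exact versions of the trust-region method [9], the Levenberg–Marquardt method, cubic regularization [23] and $p$th order regularization [3]. Unsuccessful iterations will not be counted.

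### 3.2. *The construction*

From now on, $N$ is larger than a threshold that depends only on $\psi$ and $p$. Constants in $\mathcal O(\cdot)$ may also depend on $\psi$ and $p$. Assumptions A1 and A2 are in force until Section 4.4. Define

$$T=2^N,\quad B=4^N,\quad J=12N^3,\quad K=N^5,\quad \omega=2^{-2N^3},\quad \nu=B^{-4N},\quad D=B^{2N+5},$$

and, for $k=0,\dots,N$,

$$\delta_k=B^{k-N-1},\qquad w_k=B^{N+3+k},\qquad h_k=3^{N-k}B^{2N+4}.$$

The vector $y\in\mathbb R^n$ has the coordinates $u$, $\hat z$ and $z_{k,a,l}$, where $1\le k\le N$, $a\in\{1,2\}$ and $0\le l\le K$. The variable of the problem is

$$x=\omega M^{1/2}y,$$

where $M$ is diagonal, with entry $1$ for $u$, entry $\nu$ for $\hat z$, and entry $\nu^k$ for $z_{k,a,l}$. In particular, $e_1^Tx=\omega u$. Define the linear functions

$$v_0=u,\qquad v_k=v_{k-1}-2z_{k,1,0}+2z_{k,2,0}. \tag{6}$$

To each $z=z_{k,a,l}$ we associate a *slab of level $k$*,

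$$0\le v_{k-1}-z\le W,\qquad W=ah_k+20\,l\,w_{k-1}. \tag{7}$$

Its *upper wall* is the affine function $v_{k-1}-z-W$, which is given the sign $o=+1$. Its *lower wall* is $z-v_{k-1}$, with sign $o=-1$. For either wall $s$,

$$\Delta s=o\,\Delta v_{k-1}-o\,\Delta z. \tag{8}$$

There is one additional wall, $\hat s=u-\hat z-h_0$.

Let $Ax\le b$ consist of the inequalities (3) for all walls $s$. This system has $n=\mathcal O(N^6)$ variables and $\mathcal O(N^9)$ rows, and its coefficients are dyadic rationals with $\mathcal O(N^3)$ bits. The origin is feasible. All walls are constant along the direction $y=\mathbf 1$, so

$$A\bar x=0,\qquad e_1^T\bar x=1,\qquad\|\bar x-e_1\|^2\le n\nu,\qquad\text{where }\bar x=M^{1/2}\mathbf 1. \tag{9}$$

Algorithm 1 will be analysed with $x_0=0$ in two cases.

**Case I.** The objective is $f(x)=\frac12\|x-e_1\|^2$, and the constraints are $Ax\le b$. For all $j$, we have $\sigma_j=\sigma\in[2^{-N^3},2^{N^3}]$ and $Q(x_j,\sigma)\le Q(x_0,\sigma)$. We put $\gamma=1$ and $F=\omega/\sigma$.

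**Case II.** The objective is $f(x)=\frac\gamma2\|x\|^2$ with $\gamma\in\{0,1\}$, and the constraints are $Ax\le b$ and $1-e_1^Tx\le0$. For all $j$, we have $\sigma_j\ge\gamma$ and $P(x_j)\le P(x_0)$. We put $F=\omega g(1)$.

In both cases, $2^{-3N^3}\le F\le2^{-N^3}$. Note that $\nu^N=2^{-8N^3}$ and $G(\rho)\ge g(1)$, while $G(2)=\mathcal O(2^{-J})$ by Lemma 2.2. Hence, for each level $k$, there exists $s_k^*\in(2,\rho)$ such that

$$G(s_k^*)=F\nu^k.$$

The idea of the construction is as follows. The variable $u$ is driven upwards, and each $z$ rests until one of its walls pushes it. While $v_{k-1}$ makes one monotone sweep, first $z_{k,1,0}$ and then $z_{k,2,0}$ start to move. By (6), $v_k$ then makes three sweeps. Thus $v_N$ should make $3^N$ sweeps.

The difficulty is that a Taylor model can also *pull* a variable towards a receding wall, and a single step might then skip many sweeps. The slabs with $l\ge1$ prevent this. They force many steps just after each reversal, and Lemma 2.2 ensures that these steps are enough to release all receding walls.

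### 3.3. *Properties of a single step*

Until the end of Section 4.2, we consider iterates $x_0,\dots,x_S$ generated in Case I or Case II, such that

$$S\le T\qquad\text{and}\qquad u(j)<h_0-w_0/2\quad\text{for all }j<S. \tag{10}$$

**Lemma 3.1:** *At each of $x_0,\dots,x_S$, all walls are smaller than $\rho$. Moreover, all walls and all coordinates of $y$ have absolute value at most $D/2$.*

**Proof:** Suppose that $j<S$ and $\hat z(j)=0$. Then $\hat s(j)<0$, so the inequalities of $\hat s$ do not contribute to (5). If $\gamma+\mu_j>0$, then (5) gives $\Delta\hat z=0$. Otherwise, the same follows because $d_j$ has least norm. Hence $\hat z(j)=0$ for all $j\le S$.

Every iterate satisfies

$$\sum_{\text{walls }s}\Psi(s)\le Fu. \tag{11}$$

In Case I, this follows from $f(0)-f(x)\le\omega u$. In Case II, it follows from $\psi(1)-\psi(1-\omega u)\le g(1)\omega u$. In particular, $u\ge0$. If $u\ge2h_0$, convexity of $\psi$ would give

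$$\Psi(\hat s)\ge(u-h_0-J)\psi(1)\ge\psi(1)u/4>Fu.$$

Thus $u<2h_0$. Then (11) gives $\Psi(s)<\psi(1)\le\Psi(\rho)$, and so $s<\rho$, for every wall.

It follows that $|v_{k-1}-z|\le h_0$ for every slab of level $k$. By (6), $|v_k-v_{k-1}|\le4h_0$. All coordinates and walls are therefore $\mathcal O(Nh_0)$, which is less than $D/2$. ■

The next lemma shows that, up to a negligible error, the motion of a slab is determined by its own walls.

**Lemma 3.2:** *For each $j<S$ there exists $t_j>0$, with $|\Delta u-t_j|\le\delta_0$, that has the following property. Consider a slab of level $k$ with variable $z$. Let $s$ be one of its walls, with sign $o$, and suppose that the opposite wall is smaller than $1$ at $x_j$. Put $\lambda=G_{s(j)}(\Delta s)/G(s_k^*)$. Then:*

(a) *$|o\Delta z-t_j\lambda|\le\delta_0$.*

(b) *If $s(j)<1$, then $|\Delta z|\le\delta_0$.*

(c) *If $s(j+1)<1$, then $o\Delta z\le\delta_0$.*

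**Proof:** Multiplying (5) by $\omega M^{1/2}/(\sigma_jF)$, we get

$$\frac{(\gamma+\mu_j)\omega^2}{\sigma_jF}M\Delta y=M(e_1+\xi)-\frac1F\sum_{\text{walls }s\ne\hat s}G_{s(j)}(\Delta s)\nabla_ys. \tag{12}$$

In Case I, $\xi=-\omega y(j)$. In Case II,

$$\xi=\left(\frac{g_{1-\omega u(j)}(-\omega\Delta u)}{g(1)}-1\right)e_1-\frac{\gamma\omega}{\sigma_jg(1)}\,y(j).$$

By Lemma 3.1, $\|\xi\|_\infty=\mathcal O(\omega D)$ in both cases. Since $\mathbf 1^T\nabla_ys=0$ for all walls, the inner product of the right-hand side of (12) with $\mathbf 1$ is positive. Hence $\gamma+\mu_j>0$, and we can define

$$t_j=\frac{\sigma_jF}{(\gamma+\mu_j)\omega^2}.$$

For each slab, let $\zeta=t_j(\lambda^{\rm up}-\lambda^{\rm low})$, where $\lambda^{\rm up}$ and $\lambda^{\rm low}$ are the values of $\lambda$ for its two walls. A wall of level $k$ depends only on its own variable, on $u$, and on variables of levels smaller than $k$. Its coefficients are at most $2$ in absolute value. Let $Z$ be the maximum of $t_j$ and all $|\zeta|$. The components of (12) give

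$$|\Delta u-t_j|\le\big(\|\xi\|_\infty+2n\nu\big)Z,\qquad|\Delta z-\zeta|\le\big(\|\xi\|_\infty+2n\nu\big)Z. \tag{13}$$

As $|\Delta u|,|\Delta z|\le D$, this implies $Z\le2D$. The right-hand sides in (13) are then $\mathcal O(\omega D^2+nB^{5-2N})$, which is at most $\delta_0/3$. Moreover,

$$\frac{t_jC2^{-J}}{G(s_k^*)}\le2DC\,2^{-N^3}\le\frac{\delta_0}3.$$

By Lemma 2.2(d), a wall with $s(j)<1$ therefore has $|t_j\lambda|\le\delta_0/3$. This proves (a) and (b). If $s(j+1)<1$, Lemma 2.2(a,d) gives $G_{s(j)}(\Delta s)\le G(s(j+1))\le C2^{-J}$. Then $t_j\lambda\le\delta_0/3$, which proves (c). ■

## 4. Worst-case evaluation complexity analysis

### 4.1. *Behaviour of one slab*

Call step $j$ *long* if $t_j\ge B^{N+2}$, and let

$$L=3+\big\lceil6C\big(\rho+\ln(1/\delta_0)\big)\big\rceil=\mathcal O(N^3).$$

The next two lemmas show that $L$ long steps release a receding wall and bring an advancing wall to equilibrium. Arbitrary other steps may occur in between.

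In both lemmas, $s$ is a wall of level $k$ with sign $o$, and $i\le i'\le S$. The opposite wall is assumed to be smaller than $1$ at $x_j$ for $i\le j<i'$. We write $\eta=2\delta_{k-1}$, so that $T\eta=2^{1-N}\delta_k<1$.

**Lemma 4.1:** *Suppose that $|o\Delta v_{k-1}+t_j|\le\delta_{k-1}$ for $i\le j<i'$. If $s(i)\le0$, or if at least $L$ of these steps are long, then $s(i')<1$.*

**Proof:** We claim that each of these steps satisfies

$$\Delta s\le\max\{\eta-t_j,\,-1/C\}.$$

If $s(j)<1$, this follows from (8) and Lemma 3.2(b). If $s(j)\ge1$ and $\Delta s>-1/C$, then $\lambda\ge0$ by Lemma 2.2(b,c), and the claim follows from (8) and Lemma 3.2(a).

Thus every step increases $s$ by at most $\eta$, and every long step decreases it by at least $1/C$. Since $s(i)<\rho\le L/C$ and $T\eta<1$, the result follows. ■

**Lemma 4.2:** *Suppose that $|o\Delta v_{k-1}-t_j|\le\delta_{k-1}$ for $i\le j<i'$. If $s(i)\ge1$ and at least $L$ of these steps are long, then $|s(i')-s_k^*|\le\delta_k/10$.*

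**Proof:** Write $s^*=s_k^*$ and $\beta=2T\eta$. By (8) and Lemma 3.2(a),

$$|\Delta s-t_j(1-\lambda)|\le\eta. \tag{14}$$

*Lower bound.* If $s(j+1)\le s^*$, then $\lambda\le1$ by Lemma 2.2(a), and so $\Delta s\ge-\eta$. Hence

$$s(j+1)\ge\min\{s^*,\,s(j)-\eta\}. \tag{15}$$

In particular, $s$ remains in $[0,\rho]$. By (14), every long step then satisfies

$$|1-\lambda|\le(\rho+1)B^{-N-2}\le\delta_0. \tag{16}$$

If a long step ends at $s^*-q$ with $q>0$, Lemma 2.2(a,b) and (16) give

$$G(s^*)\ge(1+q/2)G(s^*-q)\ge(1+q/2)(1-\delta_0)G(s^*),$$

so $q\le4\delta_0$. Together with (15), this shows that $s\ge s^*-\beta\ge1$ from the end of the first long step onwards.

*Upper bound.* Consider the steps after the first long one, and put $q_j=s(j)-s^*$. If $\Delta s>\eta$, then $\lambda<1$ by (14). Lemma 2.2(b) then gives $(1+\Delta s/2)G(s(j))<G(s^*)$, so $-\beta\le q_j<0$. By Lemma 2.2(c), $G(s^*)\le(1+C\beta)G(s(j))$, and hence $\Delta s\le2C\beta$. Therefore, in all cases,

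$$q_{j+1}\le\max\{q_j+\eta,\,2C\beta\}. \tag{17}$$

Suppose now that step $j$ is long and $q_j>2C\beta$. We claim that

$$\Delta s\le-\frac{\min\{q_j,1\}}{6C}. \tag{18}$$

This is clear if $\Delta s\le-1/C$. Otherwise, (16) and Lemma 2.2(a–c) give

$$1+\delta_0\ge\lambda\ge\big(1-C(-\Delta s)_+\big)(1+q_j/2).$$

Since $q_j\ge4\delta_0$, we obtain

$$C(-\Delta s)_+\ge\frac{q_j/4}{1+q_j/2}\ge\frac{\min\{q_j,1\}}6,$$

which is (18).

Let $E_j=(q_j-2C\beta-j\eta)_+\le\rho$. By (17), $E_j$ is nonincreasing. By (18), each long step reduces it by at least $\min\{E_j,1\}/(6C)$. After $L-1$ long steps, $E_j\le\delta_0$. Consequently,

$$-\beta\le q_{i'}\le\delta_0+2C\beta+T\eta.$$

Both bounds are $\mathcal O(2^{-N}\delta_k)$, which completes the proof. ■

### 4.2. *Propagation through the levels*

Define the increasing sequence of *times* $\theta_j=t_0+\dots+t_{j-1}$, with $\theta_0=0$. By Lemma 3.2, $|u(j)-\theta_j|\le T\delta_0\le1$.

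**Lemma 4.3:** *Suppose that* (10) *holds and that $u(S)\ge h_0-w_0/2$. Then, for $k=0,\dots,N$:*

(a) *$|v_k(j)-\operatorname{dist}(\theta_j,2h_k\mathbb Z)|\le w_k$ for all $j\le S$.*

(b) *For each multiple $\tau$ of $h_k$ in $[0,h_0)$, there is an index $i_k(\tau)$, with $\theta_{i_k(\tau)}\ge\tau$, such that*

$$\big|\Delta v_k-(-1)^{\tau/h_k}t_j\big|\le\delta_k$$

*for all steps $j\ge i_k(\tau)$ with $\theta_j\le\tau+h_k-w_k$.*

(c) *$i_k(0)=0$. For $\tau>0$, at least $(N-k+1)L$ long steps $j\ge i_k(\tau)$ satisfy $\theta_{j+1}\le\tau+w_k$.*

**Proof:** Since $\hat s(S)<\rho$, we have

$$h_0-w_0<\theta_S\le h_0+\rho+2. \tag{19}$$

For $k=0$, the statements follow from (19) and Lemma 3.2. Assume that they hold for $k-1$, and write

$$v=v_{k-1},\qquad w=w_{k-1},\qquad h=h_k,\qquad H=h_{k-1}=3h.$$

We treat the multiples $\tau$ of $H$ in $[0,h_0)$ in increasing order. Put $i=i_{k-1}(\tau)$ and $i'=i_{k-1}(\tau+H)$, with $i'=S$ if $\tau+H=h_0$. The ranges $[i,i']$ cover all indices.

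The substitution

$$(v,\ z,\ v_k)\mapsto(H-v,\ H-W-z,\ h-v_k), \tag{20}$$

applied to all slabs of level $k$, preserves the relation (6) for $v_k$ and exchanges upper and lower walls. We apply it when $\tau/H$ is odd. We may therefore assume that $v$ is in an increasing sweep. The induction hypothesis and (19) give

$$|v(j)-(\theta_j-\tau)|\le3w\quad\text{and}\quad-w\le v(j)\le H+w\qquad(i\le j\le i'). \tag{21}$$

Let $j_1$ be the index reached at the end of the $L$th long step from $i$, with $j_1=0$ if $\tau=0$. Then $\theta_{j_1}\le\tau+w$, so $v(j)\le2w$ for $i\le j\le j_1$. Let $j_2$ be the first index with $\theta_{j_2}>\tau+H-w$. We have $j_1<j_2\le i'$ and

$$|\Delta v-t_j|\le\delta_{k-1}\qquad(i\le j<j_2). \tag{22}$$

We also assume that $|z(i)|\le3w$ for every slab of level $k$. This is true for $\tau=0$, and Part 2 below verifies it for the next value of $\tau$.

*Part 1: each variable rests until its upper wall reaches it.* Fix a slab of level $k$, with variable $z$ and width $W$. Let $c$ be the first index in $[i,j_2]$ at which its upper wall is at least $1$. If there is none, let $c=j_2$.

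For $i\le j<c$, apply Lemma 3.2(c) to the lower wall. Either $z(j+1)>v(j+1)\ge-w$, or $\Delta z\ge-\delta_0$. Hence $z(j)\ge-3w-1$ for $i\le j\le c$. For $i\le j\le\min\{c,j_1\}$, the upper wall is thus at most $5w+1-W<1$. It follows that $c>j_1$.

For $i\le j\le j_1$, Lemma 3.1 gives $z(j)\le v(j)+\rho\le3w$. By (22) and Lemma 4.1, the lower wall is smaller than $1$ for $j_1\le j\le c$. Lemma 3.2(b) then gives

$$|\Delta z|\le\delta_0\quad(j_1\le j<c),\qquad|z(j)|\le4w\quad(i\le j\le c). \tag{23}$$

At $x_c$, the upper wall is smaller than $\rho$. By (21) and (23), $\theta_c-\tau\le W+8w<H-w$. Hence $c<j_2$, so the upper wall at $x_c$ belongs to $[1,\rho)$. Using (21) and (23) again,

$$|\theta_c-\tau-W|\le8w. \tag{24}$$

*Part 2: afterwards, it follows that wall.* We claim that

$$z(j)\le\max_{c\le j'\le j}v(j')-W+(j-c)\delta_0\qquad(c\le j\le i'). \tag{25}$$

This holds for $j=c$. If it holds at $j$, then by (21) the lower wall at $x_j$ is at most $6w+1-W<1$. Lemma 3.2(c) therefore applies to the upper wall. It shows that either $z(j+1)\le v(j+1)-W$ or $\Delta z\le\delta_0$. This proves (25), and also shows that the lower wall stays below $1$ on $[c,i']$.

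On the other hand, $z(j)>v(j)-W-\rho$ by Lemma 3.1. Thus $|z(j)-(\theta_j-\tau-W)|\le4w$ on $[c,i']$. Together with (23) and (24), this gives

$$|z(j)-(\theta_j-\tau-W)_+|\le12w\qquad(i\le j\le i'). \tag{26}$$

If $\tau+H<h_0$, then $v(i')\ge H-2w$, so $z(i')\ge H-W-3w$. By (21) and (25), $z(i')\le H-W+w+1$. In view of (20), this is the assumption on $z$ needed for $\tau+H$.

*Part 3: proof of* (a). The function $\phi(r)=r-2(r-h)_++2(r-2h)_+$ equals $\operatorname{dist}(r,2h\mathbb Z)$ on $[0,H]$. On $[H,H+w]$, the two functions differ by at most $2w$. By (6), (21) and (26),

$$|v_k(j)-\phi(\theta_j-\tau)|\le51w\qquad(i\le j\le i').$$

Since $53w\le w_k$, statement (a) follows, after undoing (20) if it was used.

*Part 4: proof of* (c). Let $c_{a,l}$ be the index $c$ for the variable $z_{k,a,l}$. By (7) and (24),

$$\theta_{c_{a,l+1}}-\theta_{c_{a,l}}\ge4w>TB^{N+2}.$$

There are at most $T$ steps in total, so a long step occurs between $c_{a,l}$ and $c_{a,l+1}$. Hence at least $K-1\ge(N+1)L$ long steps occur between $c_{a,1}$ and $c_{a,K}$. By (24), they all take place within the time interval $[\tau+ah,\ \tau+ah+w_k]$.

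Define $i_k(\tau)=j_1$. For $a=1,2$, let $i_k(\tau+ah)$ be the index reached at the end of the $L$th long step from $c_{a,1}$. Statement (c) holds at $\tau$ by the induction hypothesis. It holds at $\tau+h$ and $\tau+2h$ by the count just made.

*Part 5: proof of* (b). Let $a\in\{1,2\}$ and $i_k(\tau+ah)\le j<j_2$. Apply Lemma 4.2 to the upper wall of $z_{k,a,0}$, on $[c_{a,0},j]$ and on $[c_{a,0},j+1]$. It shows that this wall changes by at most $\delta_k/5$ in step $j$. By (8) and (22),

$$|\Delta z_{k,a,0}-t_j|\le\delta_{k-1}+\delta_k/5. \tag{27}$$

Consider the steps to which (b) refers for $\tau$, $\tau+h$ and $\tau+2h$. By (23), (24) and (27), the pair $(\Delta z_{k,1,0},\Delta z_{k,2,0})$ equals, respectively,

$$(0,0),\qquad(t_j,0),\qquad(t_j,t_j),$$

up to an error of at most $\delta_{k-1}+\delta_k/5$ in each component. By (6) and (22), $\Delta v_k$ equals $t_j$, $-t_j$ and $t_j$, respectively, up to an error of at most $5\delta_{k-1}+4\delta_k/5\le\delta_k$. This completes the induction. ■

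### 4.3. *Lower bounds for exterior penalty functions*

We can now prove the main result.

**Theorem 4.4:** *Let $p\ge2$ be even, suppose that* A1 *and* A2 *hold, and let $N$ be sufficiently large in terms of $\psi$ and $p$. Apply Algorithm* 1 *to*

$$\min_x\ \tfrac12\|x-e_1\|^2\quad\text{s.t.}\quad Ax\le b, \tag{28}$$

*from the feasible point $x_0=0$, with a fixed penalty parameter $\sigma\in[2^{-N^3},2^{N^3}]$. Let the parameters $\mu_j\ge0$ be arbitrary, subject to $Q(x_j,\sigma)\le Q(x_0,\sigma)$ for all $j$. Then, for all $j\le2^N$,*

$$\|x_j\|\le2^{-N},\qquad f(x_j)-f^*>\tfrac14,\qquad\min_{\lambda\in\mathbb R^m}\|\nabla f(x_j)+A^T\lambda\|>\tfrac12, \tag{29}$$

*where $f^*$ is the optimal value of* (28). *In particular, $\|\nabla_xQ(x_j,\sigma)\|>1/2$.*

**Proof:** Suppose that $u(S)\ge h_0-w_0/2$ for some $S\le2^N$, and take the first such $S$. Then (10) holds. By Lemma 4.3(b,c) with $k=N$, each of the $3^N$ disjoint intervals

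$$[\,lh_N,\ lh_N+w_N\,],\qquad l=0,\dots,3^N-1,$$

contains one of the times $\theta_0,\dots,\theta_S$. This is impossible, since $S+1\le2^N+1<3^N$.

Thus (10) holds for every $S\le2^N$, and Lemma 3.1 gives $\|x_j\|\le\omega\sqrt nD\le2^{-N}$ for $j\le2^N$. By (9), $\bar x$ is feasible and $f(\bar x)\le n\nu/2$. This gives the second inequality in (29). Also by (9), for every $\lambda$,

$$\|\nabla f(x_j)+A^T\lambda\|\ge\frac{|(x_j-e_1)^T\bar x|}{\|\bar x\|}\ge\frac1{\|\bar x\|}-\|x_j\|>\frac12 .$$

■

**Corollary 4.5:** *Let $N$ be sufficiently large. Apply the quadratic penalty method of* [14, Algorithm 1] *to* (28), *with $x_0=0$, $\epsilon\le1/2$ and $1\le\sigma_0\le2^{N^3}$. Suppose that the inner solver is monotone and exactly minimizes a Taylor model of any order at least two, with a Euclidean trust region or regularization term. Then the first outer iteration requires more than $2^N$ inner iterations.*

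**Proof:** For $\psi(s)=\frac12s_+^2$, the function $Q(\cdot,\sigma_0)$ is piecewise quadratic, so its Taylor models of order at least two coincide. The inner solver must reach $\|\nabla_xQ\|\le\epsilon$. The result follows from Theorem 4.4 with $p=2$. ■

In (28), the objective has identity Hessian and $f(x_0)-\inf f=1/2$. Therefore, for these solvers, any extension of [14, Theorem 4.6] to inequalities whose bound does not depend on the entries of $A$ and $b$ must grow at least like $2^{\Omega(n^{1/6})}$, even for $\epsilon=1/2$. The corollary also applies to the classical augmented Lagrangian method with zero initial multipliers, whose first subproblem is the same.

The next theorem allows the penalty parameter to be updated after every step, with no upper limit.

**Theorem 4.6:** *Let $p$, $\psi$ and $N$ be as in Theorem* 4.4, *and let $\gamma\in\{0,1\}$. The problem*

$$\min_x\ \tfrac\gamma2\|x\|^2\quad\text{s.t.}\quad Ax\le b,\quad1-e_1^Tx\le0 \tag{30}$$

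*has a feasible point of norm at most $2$. Apply Algorithm* 1 *from $x_0=0$, with arbitrary $\mu_j\ge0$ and arbitrary positive $\sigma_j\ge\gamma$, subject to $P(x_j)\le P(x_0)$ for all $j$. Then*

$$1-e_1^Tx_j\ge1-2^{-N}\qquad\text{for all }j\le2^N.$$

**Proof:** By (9), $\bar x$ is feasible and $\|\bar x\|\le2$. The assumptions are those of Case II. The proof of $\|x_j\|\le2^{-N}$ in Theorem 4.4 uses only Lemmas 3.1 and 4.3, so it applies without change. ■

**Remark 4.1:** Since $f\ge0=f(x_0)$ in (30), the condition $P(x_j)\le P(x_0)$ holds whenever $Q(x_{j+1},\sigma_j)\le Q(x_0,\sigma_j)$ for all $j$. It also holds for monotone methods with nondecreasing penalty parameters, because $P(x_j)+f(x_j)/\sigma_j$ is then nonincreasing.

**Remark 4.2:** For $\gamma=0$, the instance can be given rows of unit norm and no redundant inequality. Take an integer $R>\max_i\|a_i\|$. By the four-square theorem, there are $\beta_i\in\mathbb Q^4$ with $\|a_i\|^2+\|\beta_i\|^2=R^2$. Replace the $i$th inequality by the pair

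$$a_i^Tx\pm\beta_i^T\chi_i\le b_i,$$

where $\chi_i\in\mathbb R^4$ is a new variable, initially zero. No inequality is redundant, since deleting it makes $\beta_i^T\chi_i$ unbounded at a fixed feasible $x$.

Assume that the same subgradient is used for both members of a pair. At $\chi=0$, the model is then convex and even in $\chi$. Its step keeps $\chi=0$ and coincides with the original step for the parameter $2\sigma_j$. Finally, multiplying all variables by $R$ gives unit rows and only rescales $\mu_j$.

### 4.4. *Penalty functions with exponential tails*

The exponential penalty [8] and the softplus penalty [7] are positive everywhere, so their models contain information on all constraints. This does not remove the lower bound.

**Theorem 4.7:** *Let $\psi(s)=e^s$ with $p\ge2$ even, or let $\psi(s)=\ln(1+e^s)$ with $p=2$. In the construction of $Ax\le b$, replace* (3) *by the single inequality $s-J-2\le0$. Then Theorem* 4.4 *holds for this problem, without* A1 *and* A2.

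**Proof:** Now $\Psi(s)=\psi(s-J-2)$. On $(-\infty,\rho+1]$, the function $G$ is positive and convex, with $G/2\le G'\le G$. Moreover,

$$|G_s(\Delta)|\le e^{s-J-2}(1+|\Delta|)^p. \tag{31}$$

Recall also that Taylor polynomials of odd degree lie below the exponential. Hence Lemma 2.2(a–c) holds with $C=2$ whenever $s+\Delta\le\rho+1$. By (31), Lemma 2.2(d) holds for $|\Delta|\le D$. These are the only ranges used above. The points $s_k^*\in(2,\rho)$ exist as before, since $G(\rho)=g(-1)$.

It remains to recover Lemma 3.1 and to control the wall $\hat s$. We have $P(0)\le2ne^{-J}\le F$. The level set condition therefore gives $\|x_j\|\le3$, and so $|\Delta\hat s|\le2^{7N^3}$.

Suppose that $j<S$ and $|\hat z(j)|\le1$. By (10), $\hat s(j)\le1-w_0/2$. Since $w_0\ge2^{2N^2}$, (31) gives

$$|G_{\hat s(j)}(\Delta\hat s)|\le e^{-w_0/4}. \tag{32}$$

The component of (5) corresponding to $\hat z$ reads

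$$\omega^2\nu\big(\hat z(j)+(1+\mu_j)\Delta\hat z\big)=\sigma G_{\hat s(j)}(\Delta\hat s).$$

By (32), $|\hat z(j+1)|\le|\hat z(j)|+1/T$. Thus $|\hat z(j)|\le1$ for all $j\le S$.

In place of (11), we have $\sum_s\Psi(s)\le F(u+1)$. Since $\Psi(s)\ge(s-J-2)_+$, it follows that $-1\le u<2h_0$. Then $\Psi(s)<\psi(-1)=\Psi(\rho)$ for every wall, and the conclusions of Lemma 3.1 follow as before.

By (32), the contribution of $\hat s$ to (12) can be absorbed into $\xi$. The proofs of Lemma 3.2, Lemmas 4.1–4.3 and Theorem 4.4 now apply unchanged. ■

## 5. Conclusion

This paper established a lower bound of $2^N$ inner iterations for penalty methods on convex quadratic programs of encoding length polynomial in $N$. It applies to exact trust-region and regularization steps of even order in the Euclidean norm, with any choice of their parameters that respects the initial level set. A single family of problems works for all exterior penalty functions satisfying A1 and A2.

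For these solvers, linear inequalities are fundamentally harder than linear equalities. Neither a smoother penalty in this class nor a model of higher even order yields the polynomial complexity of barrier methods.

The analysis does not cover steps shortened by a line search, inexact steps, variable norms, or models of odd order that differ from the even-order ones. In terms of the dimension, the bound is $2^{\Omega(n^{1/6})}$. It is not shown here whether $2^{\Omega(n)}$ holds for all choices of the parameters.
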